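# Blind at the Ballot Box: How Many Inspectors Replace an Informant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ballot Stuffing Game of Shah, Nair, Manjunath and Mandayam, a party spreads fraudulent votes over many booths at convex cost, and an Election Commission cancels the fraud wherever it inspects. We ask how many extra inspectors a Commission that cannot see the stuffing needs in order to meet, with probability $1-\varepsilon$, the guarantee of a Commission that can. In a plebiscite with quadratic costs and $\varepsilon=1/n$, the worst case over all numbers of booths, cost coefficients and budgets is exactly $\lfloor n/2\rfloor$. For costs $g$ with $g'(x)/x^{a-1}$ nondecreasing, we find the worst case to within one inspector when $a\ge2$, and up to rounding and a factor $1/(1-\varepsilon)$ when $1<a<2$. For twice differentiable costs and $\varepsilon<1/2$, such a curvature condition is necessary for a finite answer. The upper bounds rest on a divergence inequality for pivotal sampling. In a parliamentary election no bounded number suffices, even with quadratic costs.

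## 1 Introduction

A defender in a resource allocation game can invest in more resources or in better knowledge of the attacker's deployment. We study the rate of exchange between the two in the Ballot Stuffing Game, a variant of the Colonel Blotto game due to Shah et al. (2024).

In this game a party $P_1$ buys fraudulent votes at $J$ booths, subject to a budget and convex costs. The Election Commission $P_A$ sends inspectors to $K$ booths, where the fraud is then cancelled. An *informed* Commission learns the party's plan first, and can hold the number of surviving votes to a Stackelberg value $U_K$. Shah et al. show that a *blind* Commission, which randomizes, can hold the expected number to the same value. In expectation, then, an informant is worthless.

An election, however, is decided by whether the surviving votes overcome the honest margin. Once the Commission randomizes, their expectation no longer determines the probability of this event. With $J$ identical quadratic costs and one inspector, there are margins at which the party never wins against an informed Commission, yet wins with probability at least $1-1/J$ against a blind one. This leads to our question: *how many extra inspectors make up for the lack of an informant?*

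For a plebiscite with uniformly curved costs, the number is bounded independently of the size of the election. With quadratic costs, $K+\lfloor n/2\rfloor$ blind inspectors hold the party to $U_K$ with probability at least $1-1/n$, and no smaller addition works in all elections. Theorem 1 gives this result and its extension to other curvatures, and Theorem 2 shows that curvature is needed. The Commission must choose its lottery with care, because the equilibrium inspection probabilities alone do not give such a guarantee (Proposition 1). With our lottery, the stuffing vector of Shah et al. is also an exact equilibrium strategy for the probability of winning, provided that the costs are at least quadratically curved, the margin has a smooth law, and no booth is stuffed too heavily (Theorem 3).

With identical linear costs and a known margin, the game is the accumulation game of Kikuta and Ruckle (2002); see Alpern, Fokkink and Kikuta (2010). That literature studies optimal hiding strategies for a fixed number of searches. Trading sophistication for a few extra resources is an idea of Bulow and Klemperer (1996). Jalota, Ostrovsky and Pavone (2024) apply it to security games, where one extra resource lets a greedy defender match an optimal defender with the same information. We know of no earlier bound of our kind for the Ballot Stuffing Game.

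Our lottery is the pivotal method of Deville and Tillé (1998), also found by Srinivasan (2001). We prove an inequality for it (Lemma 2) that holds for all divergences in the class of Latała and Oleszkiewicz (2000). Two cases were known. The quadratic case is the variance bound of Chauvet and Ruiz-Gazen (2016). The relative entropy case follows from Brändén and Jonasson (2012) together with Anari et al. (2021). Our constants for $a>2$ need the power divergences between these two. For independent variables the analogous inequality is known (Beigi and Gohari 2016, Proposition 11), and we borrow the convexity step of its proof.

## 2 Model and Notation

We use the model of Shah et al. A *cost function* is a strictly convex, differentiable, increasing function $g$ on $[0,\infty)$ with $g(0)=0$. An *election* consists of cost functions $g_1,\dots,g_J$ and a budget $G>0$. The party chooses a stuffing vector from
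$$\mathcal Z=\Big\{z\in\mathbb R_+^J:\ \sum_j g_j(z_j)\le G\Big\}.$$
If the booths in $I\subseteq[J]$ are inspected, the number of surviving votes is
$$N(z,I)=\sum_{j\notin I}z_j .$$

Let $X_j$ be the party's honest margin at booth $j$, independent of the players' choices, and let $X=\sum_jX_j$. In the Plebiscite model the party wins with probability
$$\phi(z,I)=F(N(z,I)),\qquad\text{where } F(v)=\Pr(X+v>0).$$
In the Parliamentary model it must carry more than half of the booths. We consider plebiscites everywhere except in Section 5.

### Informed and blind Commissions

An informed Commission with $K<J$ inspectors chooses $I$ after seeing $z$. Its guarantee is
$$U_K=\max_{z\in\mathcal Z}\ \min_{|I|=K}N(z,I).$$
A blind Commission with $k$ inspectors draws $I$ from a *lottery*, that is, a distribution on $k$-subsets of $[J]$. If $k\ge J$, it inspects every booth. The party knows the lottery but not the draw.

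**Definition 1.** Let $\mathcal C$ be a family of cost functions and let $0<\varepsilon<1$. Then $r(\mathcal C,\varepsilon)$ is the least integer $r\ge0$ with the following property. For every election with costs in $\mathcal C$ and every $1\le K<J$, some lottery for $K+r$ inspectors satisfies
$$\Pr\big(N(z,I)>U_K\big)\le\varepsilon\qquad\text{for all }z\in\mathcal Z .$$
If there is no such integer, $r(\mathcal C,\varepsilon)=\infty$.

For $a>1$, let $\mathcal C_a$ be the family of cost functions for which $g'(x)/x^{a-1}$ is nondecreasing on $(0,\infty)$. For twice differentiable $g$, this says that $xg''(x)/g'(x)\ge a-1$. The family $\mathcal C_a$ contains all positive combinations of powers $x^p$ with $p\ge a$. Every cost in the numerical examples of Shah et al. lies in $\mathcal C_2$.

## 3 Plebiscite Model

We first describe the informed benchmark and then choose a lottery. After that we count the extra inspectors and return to equilibria.

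### 3.1 The Stackelberg benchmark

**Lemma 1.** *Let the costs lie in $\mathcal C_a$ for some $a>1$, and let $1\le k<J$. There are $z^*\in\mathcal Z$, numbers $t,\theta>0$ and a vector $s\in(0,1]^J$ such that:*

1. *$\sum_jg_j(z_j^*)=G$, and $g_j'(z_j^*)=\theta s_j$ for all $j$;*
2. *$\sum_j(1-s_j)=k$, and $z_j^*\le t$ for all $j$, with equality if $s_j<1$;*
3. *$U_k=\sum_jz_j^*-kt$, and $U_{k-r}\ge U_k+rt$ for $0\le r\le k$.*

This is essentially the structure theorem of Shah et al. In their terms, $\theta$ is the structure slope and $1-s_j$ is the equilibrium probability of inspecting booth $j$. A short direct proof is in the Appendix. Part 3 converts votes into inspectors: each of the last $r$ inspectors is worth at least $t$ votes.

Our lower bounds use a special case. If every booth has the same cost $g$ and $G=Jg(t)$, then
$$U_K=(J-K)t. \tag{1}$$
Indeed, the constant vector $t$ is feasible, and by Jensen's inequality every feasible vector has average at most $t$.

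### 3.2 Choosing the lottery

Any lottery with inspection probabilities $1-s_j$ holds the expectation of $N$ to $U_k$. This is not enough for our purpose.

**Proposition 1.** *For all integers $n\ge2$ and $r\ge0$, there are an election with costs $x^2$, a number $K\ge1$, and a lottery for $K+r$ inspectors with the inspection probabilities of Lemma 1, under which some $z\in\mathcal Z$ has $\Pr(N(z,I)>U_K)\ge1-1/n$.*

The proof is in the Appendix. The lottery there sends its inspectors out as one block. We need a lottery in which no single event shifts the odds at many booths at once.

Call a continuous function $\Phi$ on $[0,\infty)$ *admissible* if $\Phi(1)=0$ and if, on $(0,\infty)$, it is twice continuously differentiable with $\Phi''>0$ and $1/\Phi''$ concave. Examples are $(x-1)^2$, $x\log x$, and $x^b-1$ for $1<b\le2$.

**Lemma 2 (Divergence Inequality).** *Let $A$ be a nonempty finite set, and let the numbers $s_j\in(0,1)$, $j\in A$, have integer sum $m$. There is a random $m$-subset $S\subseteq A$ with $\Pr(j\in S)=s_j$ and the following property. For every admissible $\Phi$ and every function $f\ge0$ on the subsets of $A$ with $\mathsf E f(S)=1$,*
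$$\sum_{j\in A}s_j\,\Phi(f_j)\le\mathsf E\,\Phi(f(S)),\qquad\text{where } f_j=\mathsf E[f(S)\mid j\in S]. \tag{2}$$

Section 4 constructs $S$ and proves the lemma. We apply it with the data of Lemma 1 and
$$A=\{j:s_j<1\},\qquad m=\sum_{j\in A}s_j=|A|-k.$$
The *pivotal lottery* for $k$ inspectors inspects $I=A\setminus S$.

### 3.3 The number of extra inspectors

For $a>1$, let $b=a/(a-1)$ be the conjugate exponent, and define
$$L=\frac{\varepsilon^{1-b}-1}{b}-\frac{1-\varepsilon}{a},\qquad
R=\begin{cases}(\varepsilon^{1-b}-1)/b&\text{if }a\ge2,\\[2pt] L/(1-\varepsilon)&\text{if }1<a<2.\end{cases}$$
With $\Psi(x)=x^b-1-b(x-1)$, we have $L=\varepsilon\Psi(1/\varepsilon)/b>0$.

**Theorem 1 (Extra Inspectors).** *For all $a>1$ and $0<\varepsilon<1$,*
$$\lceil L\rceil\le r(\mathcal C_a,\varepsilon)\le\lceil R\rceil .$$
*The pivotal lottery achieves the upper bound, and the lower bound already holds for identical costs $x^a$. For $a\ge2$ the two bounds differ by at most one. For integers $a,n\ge2$ and $\varepsilon=n^{1-a}$, both equal $\lceil(n-1)(a-1)/a\rceil$. In particular,*
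$$r(\mathcal C_2,1/n)=\lfloor n/2\rfloor .$$

Given its number of inspectors, the pivotal lottery depends only on the costs and the budget. Whatever the law of the honest margin, $K+\lceil R\rceil$ blind inspectors therefore hold the party's probability of winning to at most
$$F(U_K)+\varepsilon\big(1-F(U_K)\big),$$
compared with $F(U_K)$ for $K$ informed inspectors.

The lower bound grows without limit as $a$ decreases to 1. The next theorem shows that no other family of smooth costs avoids this.

**Theorem 2 (Necessity of Curvature).** *Let $\mathcal C$ be a family of cost functions that are twice differentiable on $(0,\infty)$, and let $0<\varepsilon<1/2$. Then $r(\mathcal C,\varepsilon)$ is finite if and only if $\mathcal C\subseteq\mathcal C_a$ for some $a>1$.*

Theorem 2 is proved in the Appendix. We prove Theorem 1 here.

**Proof of Theorem 1.** *Upper bound.* Let $r=\lceil R\rceil$ and $k=K+r$. If $k\ge J$, no stuffed vote survives, so assume $k<J$. Take the data of Lemma 1 and the pivotal lottery for $k$ inspectors. Fix $z\in\mathcal Z$ and put $x_j=z_j/t$ for $j\in A$.

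For $j\in A$ we have $z_j^*=t$. The curvature condition gives $g_j'(v)\ge g_j'(t)(v/t)^{a-1}$ for $v\ge t$, and the reverse inequality for $v\le t$. Integrating from $t$ to $z_j$, in either direction, yields
$$g_j(z_j)-g_j(z_j^*)\ge\theta t\,s_j\,\frac{x_j^a-1}{a}.$$
For $j\notin A$, convexity gives $g_j(z_j)-g_j(z_j^*)\ge\theta(z_j-z_j^*)$. The left sides sum to at most zero, so
$$\sum_{j\notin A}(z_j-z_j^*)\le-t\sum_{j\in A}s_j\,\frac{x_j^a-1}{a}.$$
Since $U_k=mt+\sum_{j\notin A}z_j^*$, it follows that
$$N(z,I)\le U_k+tY,\qquad\text{where } Y=\sum_{j\in S}x_j-\sum_{j\in A}s_j\Big(\frac{x_j^a}{a}+\frac1b\Big). \tag{3}$$
Lemma 1 gives $U_K\ge U_k+tR$. It therefore suffices to show that $\Pr(Y>R)<\varepsilon$.

Suppose instead that the event $E=\{Y>R\}$ has probability at least $\varepsilon$. Let $f=\mathbf 1_E/\Pr(E)$, so that $\mathsf Ef=1$ and $0\le f\le1/\varepsilon$. By Young's inequality,
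$$R<\mathsf E[fY]=\sum_{j\in A}s_j\Big(f_jx_j-\frac{x_j^a}{a}-\frac1b\Big)\le\frac1b\sum_{j\in A}s_j(f_j^b-1). \tag{4}$$

If $a\ge2$, then $\Phi(x)=x^b-1$ is admissible. By (2), the right side of (4) is at most
$$\frac{\mathsf Ef^b-1}{b}\le\frac{\varepsilon^{1-b}-1}{b}=R,$$
a contradiction.

If $1<a<2$, then $b>2$, and the ratio
$$\frac{\Psi(x)}{(x-1)^2}=b(b-1)\int_0^1(1-v)\big(1+v(x-1)\big)^{b-2}\,dv$$
is nondecreasing in $x\ge0$. We have $f_j\le1/\varepsilon$ and $\sum_{j\in A}s_jf_j=\mathsf E[f\,|S|]=m$. Moreover, (2) with $\Phi(x)=(x-1)^2$ gives $\sum_{j\in A}s_j(f_j-1)^2\le1/\varepsilon-1$. Hence the right side of (4) equals
$$\frac1b\sum_{j\in A}s_j\Psi(f_j)\le\frac{\Psi(1/\varepsilon)}{b\,(1/\varepsilon-1)^2}\sum_{j\in A}s_j(f_j-1)^2\le\frac{\varepsilon\Psi(1/\varepsilon)}{b\,(1-\varepsilon)}=R,$$
again a contradiction.

*Lower bound.* Let $0\le r<L$ be an integer. By continuity, there is a rational $p\in(\varepsilon,1)$ with
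$$r<\frac{p^{1-b}}{b}-1+\frac pa .$$
Take $J$ large with $m=pJ$ an integer. Give every booth the cost $x^a$, and let $G=J$ and $K=J-m-r$. By (1), $U_K=m+r$.

The party places $h=p^{1-b}$ votes at one uniformly random booth. At each other booth it places
$$w=\Big(\frac{J-h^a}{J-1}\Big)^{1/a}=1-\frac{h^a-1}{aJ}+O(J^{-2})$$
votes, which exhausts the budget. Whichever $K+r$ booths are inspected, the special booth escapes with probability $p$. When it escapes, the identity $ph^a=h$ gives
$$N=h+(m-1)w=m+\frac hb-1+\frac pa+O(1/J).$$
This exceeds $U_K$ for large $J$. By averaging, against any lottery one of these $J$ vectors exceeds $U_K$ with probability at least $p>\varepsilon$.

*Comparing the bounds.* For $a\ge2$ we have $R-L=(1-\varepsilon)/a<1/a$, so the ceilings differ by at most one. If $a$ is an integer and $\varepsilon=n^{1-a}$, then $R=(n-1)(a-1)/a$ is a multiple of $1/a$, so the ceilings agree. ∎

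### 3.4 Nash equilibrium for the probability of winning

The equilibrium proof of Shah et al. concerns the expected number of surviving votes. Their profile need not be an equilibrium for the payoff $\phi$. For example, take the election of Proposition 1 with $r=0$, and let $X$ be concentrated just below $-U_K$. Then $z^*$ loses, while a deviation wins with probability at least $1-1/n$. Inequality (3) gives conditions under which the pivotal lottery rules out such deviations.

**Theorem 3 (Exact Equilibrium).** *Let the costs lie in $\mathcal C_2$, let $1\le k<J$, and take $z^*$ and $t$ from Lemma 1. Suppose that $F$ has an $M$-Lipschitz derivative on $\mathbb R$, that $\rho=F'(U_k)>0$, and that*
$$t\le\frac{3\rho^3}{64M^2}.$$
*Then $z^*$ and the pivotal lottery form a Nash equilibrium for the payoff $\phi$, with value $F(U_k)$.*

The reason is that, against the pivotal lottery, the party can gain variance only by giving up a proportional amount of mean. The details are in the Appendix.

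For a Gaussian margin with mean $\mu$ and variance $\sigma^2$, put $\zeta=(\mu+U_k)/\sigma$. Then $\rho=e^{-\zeta^2/2}/(\sigma\sqrt{2\pi})$ and $M=1/(\sigma^2\sqrt{2\pi e})$, so it suffices that
$$t\le\frac{\sigma}{20}\,e^{-3\zeta^2/2}. \tag{5}$$

## 4 Algorithm for Drawing the Lottery

The pivotal method makes one pass over $A=\{1,\dots,n\}$. It keeps one undecided booth $c$, which carries a residual probability $\tau\in(0,1]$.

> **Algorithm 1: Drawing the uninspected set**
>
> **Input:** $s_1\in(0,1]$ and $s_2,\dots,s_n\in(0,1)$, with integer sum.
>
> **Initialize:** $S=\emptyset$, $c=1$, $\tau=s_1$.
>
> For $j=2,\dots,n$:
> - If $\tau+s_j\le1$: with probability $s_j/(\tau+s_j)$, set $c\leftarrow j$. In either case, set $\tau\leftarrow\tau+s_j$.
> - Else: with probability $(1-s_j)/(2-\tau-s_j)$, add $c$ to $S$ and set $c\leftarrow j$; otherwise add $j$ to $S$. In either case, set $\tau\leftarrow\tau+s_j-1$.
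>
> Add $c$ to $S$ and return $S$.

After step $j$ we have $|S|+\tau=s_1+\dots+s_j$. Thus the final value of $\tau$ is 1, and the output has exactly $\sum_js_j$ elements. We allow $s_1=1$ for the sake of the induction below.

The analysis uses two known facts about convex functions. Short proofs of both are in the Appendix.

**Lemma 3.** *Let $\Phi$ be admissible.*

*(a) (Latała and Oleszkiewicz 2000.) For $\lambda\in[0,1]$, the function*
$$\Delta(u,v)=\lambda\Phi(u)+(1-\lambda)\Phi(v)-\Phi(\lambda u+(1-\lambda)v)$$
*is jointly convex on $[0,\infty)^2$.*

*(b) (Weighted form of Popoviciu 1965.) Let $\alpha,\beta,\gamma\ge0$ have sum 1 and positive pairwise sums. For $u,v,w\ge0$,*
$$\begin{aligned}&\alpha\Phi(u)+\beta\Phi(v)+\gamma\Phi(w)+\Phi(\alpha u+\beta v+\gamma w)\\
&\quad\ge(\alpha+\beta)\Phi\Big(\frac{\alpha u+\beta v}{\alpha+\beta}\Big)+(\alpha+\gamma)\Phi\Big(\frac{\alpha u+\gamma w}{\alpha+\gamma}\Big)+(\beta+\gamma)\Phi\Big(\frac{\beta v+\gamma w}{\beta+\gamma}\Big).\end{aligned}$$

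**Proof of Lemma 2.** We show by induction on $n$ that the output of Algorithm 1 has marginals $s_j$ and satisfies (2). For $n=1$ we have $s_1=1$ and $S=\{1\}$, and both sides of (2) vanish.

Let $n\ge2$. Write $*$ for the booth left undecided by the first step, and $s_*$ for its residual probability. The remaining steps run Algorithm 1 on $(s_*,s_3,\dots,s_n)$. They produce a set $S'\subseteq\{*,3,\dots,n\}$ that is independent of the first coin. Let $D$ be the event that $S$ contains exactly one of booths 1 and 2. There are two cases.

- *Case 1: $s_1+s_2\le1$.* Here $s_*=s_1+s_2$ and $D=\{*\in S'\}$. Off $D$, neither booth is in $S$. Put $\lambda=s_1/s_*$.
- *Case 2: $s_1+s_2>1$.* Here $s_*=s_1+s_2-1<1$ and $D=\{*\notin S'\}$. Off $D$, both booths are in $S$. Put $\lambda=(1-s_2)/(1-s_*)$.

In both cases $S'$ determines $S$ off $D$. On $D$, given $S'$, the set $S$ equals $(S'\setminus\{*\})\cup\{1\}$ with probability $\lambda$, and $(S'\setminus\{*\})\cup\{2\}$ otherwise.

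Put $\alpha=\lambda\Pr(D)$ and $\beta=(1-\lambda)\Pr(D)$. By induction $\Pr(*\in S')=s_*$. So $(\alpha,\beta)=(s_1,s_2)$ in Case 1, and $(\alpha,\beta)=(1-s_2,1-s_1)$ in Case 2. This gives the correct marginals for booths 1 and 2. The other marginals are correct by induction.

Now let $\tilde f=\mathsf E[f(S)\mid S']$ and $f_*=\mathsf E[f(S)\mid *\in S']$. The induction hypothesis, applied to $\tilde f$, gives
$$\mathsf E\,\Phi(\tilde f)\ge s_*\Phi(f_*)+\sum_{j\ge3}s_j\Phi(f_j).$$
On $D$, let $u(S')$ and $v(S')$ be the values of $f$ at the two possible sets $S$, in the order above. Let $\bar u$ and $\bar v$ be their conditional means given $D$, and put $h=\lambda\bar u+(1-\lambda)\bar v$. By Lemma 3(a) and Jensen's inequality,
$$\mathsf E\,\Phi(f)-\mathsf E\,\Phi(\tilde f)=\mathsf E\big[\mathbf 1_D\,\Delta(u(S'),v(S'))\big]\ge\alpha\Phi(\bar u)+\beta\Phi(\bar v)-(\alpha+\beta)\Phi(h).$$
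Adding the last two displays, we see that it remains to prove
$$\alpha\Phi(\bar u)+\beta\Phi(\bar v)+s_*\Phi(f_*)-(\alpha+\beta)\Phi(h)\ge s_1\Phi(f_1)+s_2\Phi(f_2). \tag{6}$$

In Case 1 we have $\bar u=f_1$, $\bar v=f_2$, $h=f_*$ and $\alpha+\beta=s_*$, so (6) is an equality.

In Case 2 we have $\alpha+s_*=s_1$, $\beta+s_*=s_2$ and $\alpha+\beta+s_*=1$. Also,
$$s_1f_1=\alpha\bar u+s_*f_*,\qquad s_2f_2=\beta\bar v+s_*f_*,\qquad\alpha\bar u+\beta\bar v+s_*f_*=\mathsf Ef=1.$$
Since $\Phi(1)=0$, inequality (6) is Lemma 3(b) with $\gamma=s_*$ and $(u,v,w)=(\bar u,\bar v,f_*)$. ∎

## 5 Parliamentary Model

In a plebiscite, convex costs make it expensive to concentrate the fraud. In a parliamentary election a single booth can decide the result, and Theorem 1 has no analogue.

**Proposition 2.** *For every $n\ge2$, there is a parliamentary election with $2n-1$ booths, costs $x^2$ and deterministic margins in which one informed inspector always defeats the party. A blind Commission needs at least $(1-\varepsilon)n$ inspectors to hold the party's probability of winning to $\varepsilon$.*

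**Proof.** Let $X_j=1$ at $n-1$ booths and $X_j=-1$ at the other $n$, and let $G=3/2$. The party wins exactly when $z_j>1$ at an uninspected booth of the second kind. It can afford this at only one booth, so one informed inspector suffices. Against $k$ blind inspectors, it chooses one of these $n$ booths uniformly and wins with probability at least $1-k/n$. ∎

## 6 Numerical Examples

Table 1 evaluates Theorem 1. A single number means that the two bounds agree.

| | $\varepsilon=0.1$ | $\varepsilon=0.05$ | $\varepsilon=0.01$ |
|---|---|---|---|
| $a=3/2$ | 33–36 | 133–140 | 3333–3366 |
| $a=2$ | 5 | 10 | 50 |
| $a=3$ | 2 | 2–3 | 6 |
| $a=4$ | 1 | 2 | 3 |

*Table 1: The number $r(\mathcal C_a,\varepsilon)$ of extra inspectors.*

These are worst cases. When the margin is uncertain enough, no extra inspector is needed to match the informed Commission's probability of defeating the party. Consider the nationwide plebiscite of Shah et al., which has quadratic costs and a Gaussian margin, and take their reported figures as given.

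For $G=10^7$ they report $U_2=1{,}993{,}254$ and $U_5=1{,}731{,}616$. With five inspectors, Lemma 1 gives $t\le(U_2-U_5)/3<88{,}000$. Their winning probabilities correspond to $\sigma\approx4.16\times10^6$ and $\zeta\approx0.21$, so the right side of (5) is about $195{,}000$. By Theorem 3, their figure $0.582$ for five inspectors is also the value of the game with payoff $\phi$.

## 7 Discussion and Conclusion

In a plebiscite with uniformly curved costs, a bounded number of inspectors replaces an informant at any fixed risk $\varepsilon$. The bound depends only on the curvature and the risk. The party's strategy in our lower bound is simple: it stuffs evenly except for one heavy bet. The divergence inequality shows that, in the worst case, more elaborate gambles gain little more against the pivotal lottery.

Two gaps remain. For $a\ge2$ and some values of $\varepsilon$, our bounds differ by one inspector. For $1<a<2$ they differ, before rounding, by the factor $1/(1-\varepsilon)$; in that range $x^b-1$ is not admissible. We do not know whether $\lceil L\rceil$ is always the answer. It would also be useful to know which assumptions on the margins restore a bound in the Parliamentary model.

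## Technical Appendix

### Proof of Lemma 1

Each $g_j'$ is continuous and strictly increasing. It is at most $g_j'(1)x^{a-1}$ for $0<x\le1$, and at least that for $x\ge1$. So it is a bijection of $[0,\infty)$.

For $t>0$, consider $\sum_j\min\{1,g_j'(t)/\theta\}$ as a function of $\theta>0$. It equals $J$ up to $\theta=\min_jg_j'(t)$, and then decreases strictly to 0. Hence it equals $J-k$ at a unique point $\theta(t)$. By joint continuity and strict monotonicity, $\theta(t)$ is continuous in $t$. Put
$$s_j=\min\{1,\ g_j'(t)/\theta(t)\},\qquad z_j^*=\min\{t,\ (g_j')^{-1}(\theta(t))\}.$$
Then $g_j'(z_j^*)=\theta(t)s_j$, and part 2 holds.

Since $k\ge1$, some $z_j^*$ equals $t$. The total cost of $z^*$ therefore lies between $\min_jg_j(t)$ and $\sum_jg_j(t)$. It is continuous in $t$, so it equals $G$ for some $t>0$. This gives part 1.

For part 3, let $z\in\mathcal Z$. Convexity gives
$$\theta\sum_js_j(z_j-z_j^*)\le\sum_j\big(g_j(z_j)-g_j(z_j^*)\big)\le0.$$
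The $k$ largest entries of $z$ sum to at least $\sum_j(1-s_j)z_j$. Hence
$$\min_{|I|=k}N(z,I)\le\sum_js_jz_j\le\sum_js_jz_j^*=\sum_jz_j^*-kt.$$
Conversely, $k-r$ inspectors remove at most $(k-r)t$ votes from $z^*$. Taking $r=0$ gives the formula for $U_k$, and general $r$ gives the inequality. ∎

### Proof of Proposition 1

Take $n$ blocks of $\ell$ booths each, with $G=J=n\ell$ and $K=\ell-r$. By (1), $U_K=(n-1)\ell+r$. The lottery inspects one uniformly random block. Each booth is then inspected with probability $1/n$, as Lemma 1 prescribes for identical costs.

The party places $h$ votes at each booth of the first block and $w$ at every other booth, where $h^2+(n-1)w^2=n$. By the equality case of the Cauchy–Schwarz inequality, it can choose $h,w\ge0$ with
$$h+(n-2)w=\sqrt{n\Big(1+\frac{(n-2)^2}{n-1}\Big)}=\sqrt{(n-1)^2+\frac1{n-1}}>n-1.$$
With probability $1-1/n$ the first block escapes, and then $N=\ell\,(h+(n-2)w)$. This exceeds $U_K$ for large $\ell$. ∎

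For $r=0$ one may take $\ell=1$. Letting the party choose the special booth uniformly then gives the example in the Introduction, against every lottery.

### Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, suppose that $\mathcal C$ lies in no $\mathcal C_a$. Then the infimum of $tg''(t)/g'(t)$ over $g\in\mathcal C$ and $t>0$ is zero.

Fix an integer $r\ge0$, and let $Z$ be standard normal. Since $\varepsilon<1/2$, there is $d>0$ with $\Pr(Z>\sqrt2\,(r+1)/d)>\varepsilon$. Choose $g\in\mathcal C$ and $t>0$ with
$$\kappa:=\frac{tg''(t)}{g'(t)}<\frac{2}{d^2}.$$
Take $J=2m$ booths with cost $g$, and let $G=Jg(t)$ and $K=m-r$. By (1), $U_K=(m+r)t$.

The party draws a uniformly random $m$-subset $H$ of the booths. It sets $z_j=t(1-1/m\pm d/\sqrt m)$, with the plus sign on $H$ and the minus sign elsewhere. By Taylor's theorem, the average cost per booth is
$$g(t)+\frac{tg'(t)}{m}\Big(\frac{\kappa d^2}{2}-1\Big)+o(1/m),$$
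so $z\in\mathcal Z$ for large $m$.

For any set $I$ of $K+r=m$ booths,
$$N(z,I)=t\,(m-1+d\,T_m),\qquad\text{where } T_m=\frac{2|H\setminus I|-m}{\sqrt m}.$$
The law of $T_m$ does not depend on $I$. By the central limit theorem for the hypergeometric distribution, it converges to the law of $Z/\sqrt2$. Thus, for large $m$,
$$\Pr(N>U_K)=\Pr\big(T_m>(r+1)/d\big)>\varepsilon.$$
By averaging, every lottery fails against some choice of $H$. Since $r$ was arbitrary, $r(\mathcal C,\varepsilon)=\infty$. ∎

### Proof of Theorem 3

Against $z^*$, every draw of the pivotal lottery leaves exactly $U_k$ votes, which is the least possible. So the lottery is a best response. It remains to show that $\mathsf EF(N(z,I))\le F(U_k)$ for all $z\in\mathcal Z$.

We first recover from (2) the variance bound that we need. Let $T=\sum_{j\in S}c_j$ for real numbers $c_j$, and take $f=1+\eta(T-\mathsf ET)$ with $\eta>0$ small. The Cauchy–Schwarz inequality and (2) with $\Phi(x)=(x-1)^2$ give
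$$\eta\operatorname{Var}T=\sum_{j\in A}s_jc_j(f_j-1)\le\Big(\sum_{j\in A}s_jc_j^2\Big)^{1/2}\eta\,(\operatorname{Var}T)^{1/2}.$$
Hence $\operatorname{Var}T\le\sum_{j\in A}s_jc_j^2$.

Now apply (3) with $a=b=2$, and put $W=tY$. Then $N\le U_k+W$. Taking $c_j=x_j-1$ above, we obtain
$$\delta:=-\mathsf EW=\frac t2\sum_{j\in A}s_j(x_j-1)^2,\qquad\operatorname{Var}W\le2t\delta .$$

We have $F'(v)\ge\max\{0,\rho-M|v-U_k|\}$ and $\int F'\le1$, so $\rho^2\le M$. The hypothesis on $t$ therefore implies $Mt\le\rho/2$.

If $\delta\le\rho/M$, expand $F$ first about $U_k-\delta$ and then about $U_k$:
$$\mathsf EF(U_k+W)\le F(U_k-\delta)+Mt\delta\le F(U_k)-\rho\delta+\frac{M\delta^2}{2}+Mt\delta\le F(U_k).$$

If $\delta>\rho/M$, Chebyshev's inequality gives $\Pr(W>-\delta/2)\le8t/\delta\le8tM/\rho$. Since $F$ is nondecreasing with values in $[0,1]$,
$$\mathsf EF(U_k+W)\le F\Big(U_k-\frac{\rho}{2M}\Big)+\frac{8tM}{\rho}\le F(U_k)-\frac{3\rho^2}{8M}+\frac{8tM}{\rho}\le F(U_k).$$
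The last step is the hypothesis on $t$. ∎

### Proof of Lemma 3

(a) Let $u,v>0$ and $w=\lambda u+(1-\lambda)v$. For real $p,q$, put $Q=\lambda\Phi''(u)p^2+(1-\lambda)\Phi''(v)q^2$. The Cauchy–Schwarz inequality and the concavity of $1/\Phi''$ give
$$(\lambda p+(1-\lambda)q)^2\le Q\Big(\frac{\lambda}{\Phi''(u)}+\frac{1-\lambda}{\Phi''(v)}\Big)\le\frac{Q}{\Phi''(w)}.$$
So the Hessian of $\Delta$ is positive semidefinite on $(0,\infty)^2$. Convexity extends to the boundary by continuity.

(b) At the finitely many points involved, $\Phi$ agrees with an affine function plus a nonnegative combination of functions $|x-c|$. Affine functions give equality. For $|x-c|$, put $y_1=\alpha(u-c)$, $y_2=\beta(v-c)$ and $y_3=\gamma(w-c)$. The claim becomes Hlawka's inequality,
$$|y_1|+|y_2|+|y_3|+|y_1+y_2+y_3|\ge|y_1+y_2|+|y_1+y_3|+|y_2+y_3|.$$
By symmetry we may assume $y_1y_2\ge0$. Then $|y_1+y_2|=|y_1|+|y_2|$. The points $y_1+y_3$ and $y_2+y_3$ lie between $y_3$ and $y_1+y_2+y_3$, and the two pairs have the same sum. Convexity of the absolute value gives
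$$|y_1+y_3|+|y_2+y_3|\le|y_3|+|y_1+y_2+y_3|,$$
which completes the proof. ∎
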